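# Learning sparse polynomial dynamical laws from a single trajectory—self-excitation and the sample complexity of the FPUT chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for learning dynamical laws are meant to run on time series, yet their guarantees usually presuppose independent samples, external driving, mixing, or a well-conditioned Gram matrix. We prove that for a broad class of many-body systems, one deterministic trajectory of fixed, arbitrarily short duration is enough. We consider $d$ modes with a polynomial law whose degree, coefficients and number of interaction partners are bounded. The initial state is random, for example a small uniform perturbation of any bounded state, and all positions are measured with Gaussian noise at $M$ times. On a chain or cubic lattice whose longest-range couplings stay bounded away from zero, a polynomial-time estimator recovers all coefficients with error $\exp(O(\sqrt{\log d\log\log d}))\,M^{-1/2}\operatorname{polylog}M$, without knowing the geometry. If the geometry is known, the mean squared error per mode has a bound independent of $d$. For the Fermi-Pasta-Ulam-Tsingou (FPUT) chain with a uniform initial state and a short observation window, we prove a matching lower bound: at fixed noise and accuracy, the sample complexity is $\exp(\Theta(\sqrt{\log d\log\log d}))$. For purely cubic springs it is $d^{\Theta(1)}$. The main tool is a deterministic counterpart of Norris' lemma, in which the initial state of distant modes takes the place of noise.

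## 1 Introduction

An experiment on a large dynamical system often produces just one time series. The system is prepared, left to evolve, and watched through a noisy instrument. Whether its equations of motion can be inferred from such a record, and at what cost as the system grows, is a basic question for data-driven physics.

The *sparse identification of non-linear dynamics* (SINDy) method [1] treats the task as a regression over a function dictionary. Tensor networks make large dictionaries tractable [2, 3]. Fuksa, Götte, Roth and Eisert [4] combined locality with bounded polynomial degree in a *block-sparse tensor train* (TT) ansatz, and numerically recovered FPUT chains with site-dependent springs. Their data are evaluations of the law at independent random points. They motivate this choice by arguing informally that a useful trajectory would have to explore the state space anyway [4, Sec. 7.1]. For a many-body system this is a severe demand. The FPUT chain is the classical example of slow thermalization, and a short trajectory visits a negligible part of its state space.

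Existing guarantees avoid the difficulty in several ways. One can restart the system from many independent states [5], or from very few if all equations are translates of one another [6]. One can drive a linear system randomly [7], or assume chaos and mixing [8, 9]. Regularized SINDy converges along a single trajectory if the Gram matrix of the dictionary is positive definite, with an error bound inversely proportional to its smallest eigenvalue [10]. For analytic systems, a zero-one law says that either almost every experiment identifies the law or none does [11]. Identifiability can fail, or deteriorate with the dimension, already for linear equations [12, 13]. We are not aware of an earlier lower bound on the Gram matrix, with controlled dependence on the system size, for nonlinear autonomous systems with arbitrary site-dependent coefficients.

Here we prove such a bound for sparse polynomial laws and suitably random initial states, with no ergodicity assumption. There are three main results.

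1. Large coupled systems excite themselves. If the couplings along suitable paths are bounded away from zero, the local Gram matrices are nearly singular only with super-polynomially small probability, down to a scale set by the length of the paths (Theorem 5).
2. The law can therefore be learned efficiently from noisy positions along one trajectory (Theorem 6). On lattices with such couplings, $d^{o(1)}$ measurement times suffice. Polynomially many suffice if the couplings may vanish at some states, and also for every sparse law after a random perturbation of its on-site linear terms.
3. For FPUT chains observed on a short window, both rates are optimal up to the constant in the exponent (Theorem 7).

We also show that, with exact data, almost every trajectory of an anharmonic FPUT chain determines the law within the entire degree-three ansatz of ref. [4], at any rank (Theorem 9).

Several ideas are borrowed. The descent from a small observable to its derivatives is modelled on Norris' lemma in Malliavin calculus [14]. That non-degenerate couplings transmit randomness along a chain is familiar from systems with heat baths [15]. Wronskians and first integrals are standard tools of identifiability theory [16, 17]. The small-ball rate we obtain is known for certain analytic Gaussian processes [18], and our lower bounds use a classical light cone [19].

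Section 2 fixes the model and Section 3 the condition on the couplings. Section 4 states the excitation theorem, Section 5 gives the algorithm, and Section 6 treats the FPUT chain. Section 7 concludes. The proofs are in the appendices.

## 2 Setup

We write $[d]=\{1,\dots,d\}$ and consider both forms of dynamical law used in ref. [4],

$$x^{(\nu)}(t)=f(x(t)),\qquad x(t)\in\mathbb R^d,\quad \nu\in\{1,2\}.\tag{1}$$

For $\nu=1$ we put $z=u=x$. For $\nu=2$ we put $u=v=\dot x$ and $z=(x,v)$. Then $\dot z=F(z)$, and $\mathcal L=F\cdot\nabla$ differentiates functions of the state along trajectories.

For a polynomial $g$, let $\|g\|$ be the sum of the absolute values of its monomial coefficients. Fix integers $K,\lambda\ge1$ and a number $B\ge1$. For $S\subset[d]$, let $\mathcal P_S$ be the space of polynomials of total degree at most $\lambda$ in the variables $x_i$, $i\in S$.

**Definition 1 (Sparse law).** A law $f$ is *sparse* if there are sets $\mathcal N(k)\ni k$ with $|\mathcal N(k)|\le K$, each mode lying in at most $K$ of them, such that $f_k\in\mathcal P_{\mathcal N(k)}$ and $\|f_k\|\le B$ for all $k$. We call these sets the *geometry*.

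The learner sees only noisy positions along one trajectory of fixed duration $T>0$,

$$Y_{k,i}=x_k(iT/M)+\sigma\xi_{k,i},\qquad k\in[d],\ i\in[M],\tag{2}$$

where the $\xi_{k,i}$ are independent standard Gaussians, independent of the trajectory. We measure the information in the trajectory by

$$|g|_T=\Big(\frac1T\int_0^Tg(x(t))^2\,dt\Big)^{1/2},\qquad \gamma_S=\min_{g\in\mathcal P_S,\ \|g\|=1}|g|_T.\tag{3}$$

For bounded $|S|$, the quantity $\gamma_S^2$ is, up to constant factors, the smallest eigenvalue of the Gram matrix of the monomials in $\mathcal P_S$.

A system resting at an equilibrium reveals almost nothing, so some randomness in the initial state is needed.

**Definition 2 (Regular ensemble).** A distribution of $z(0)$ is *regular* if the solution exists on $[0,T]$ almost surely and the following hold, with constants $A,A_1,A_2,\dots$, for all $t\in[0,T]$.

- (R1) $\mathbb E|z_i(t)|^q\le(Aq)^q$ for every coordinate $i$ and all $q\ge1$.
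- (R2) Let $I\subset[d]$ and let $E$ be a Borel set of states. If every section of $E$ obtained by fixing all coordinates except $u_I$ has Lebesgue measure at most $\omega$, then $\mathbb P(z(t)\in E)\le A^{|I|}\omega$.
- (R3) Any $w$ coordinates of $z(0)$ have a joint density bounded by $A_w$.

**Proposition 3 (Two regular ensembles).** *For a sparse law, the following ensembles are regular with constants independent of $d$.*

1. *The uniform distribution on a box $z^*+[-h,h]^{\nu d}\subset[-R,R]^{\nu d}$ with fixed $h,R>0$, for $T\le T_0(K,\lambda,B,R)$.*
2. *For $\nu=2$ and $f=-\nabla V$ with $V$ bounded below, the Gibbs state at a fixed temperature, for any $T$, provided it exists and its positions satisfy $\mathbb E|x_k|^q\le(A_0q)^q$ for all $q\geq1$ and a fixed $A_0$.*

The proof is in Appendix A. The moment condition holds, for example, when $V$ is even and uniformly convex, by the Brascamp-Lieb inequality [20].

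Throughout, $c,C>0$ denote constants that may change from line to line. They depend only on $K,\lambda,B,T,\sigma$, the regularity constants, and the parameters $\kappa,\rho$ introduced next. They never depend on $d$, $M$, the path length $\ell$ below, or the particular law.

## 3 Escape paths

Some condition on the law is necessary as well. For $\ddot x=-x$, any three coordinates are linearly dependent along every trajectory. We will require that each small set of modes is influenced from far away through a definite channel.

A *walk* of length $n$ is a sequence $k_0,\dots,k_n$ with $k_{j}\in\mathcal N(k_{j-1})$. Let $\mathcal N^n(S)$ be the set of endpoints of walks of length at most $n$ starting in $S$.

**Definition 4 (Stiff, coupled and perturbed laws).** An *escape path* of length $\ell$ from $S$ is a walk $b_0,\dots,b_\ell$ with $b_0\in S$ that is the only walk of length at most $\ell$ from $S$ to $b_\ell$. Its *couplings* are the polynomials $a_j=\partial f_{b_{j-1}}/\partial x_{b_j}$. Fix $\kappa,\rho>0$. A sparse law is

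- *$\ell$-stiff* if every non-empty $S$ with $|S|\le2K$ has an escape path of length $\ell$ with $|a_j(x)|\ge\kappa$ for all $j$ and $x$;
- *$\ell$-coupled* if the same holds with the weaker bound $\|a_j\|\ge\kappa$;
- *perturbed* if $f_k=f_k^0+\zeta_kx_k$, where $f^0$ is any sparse law with $\|f^0_k\|\le B-\rho$ and the $\zeta_k$ are independent and uniform on $[-\rho,\rho]$.

For perturbed laws, probabilities include the draw of $\zeta$, and the ensemble is required to be regular with the same constants for every $\zeta$.

Initial segments of escape paths are escape paths. Moreover, for $j\in[\ell]$,

$$b_j\notin\mathcal N^{j-1}(S),\quad\text{and } b_{j-1}\text{ is the only }k\in\mathcal N^{j-1}(S)\text{ with }b_j\in\mathcal N(k).\tag{4}$$

**Example 1: Chains and lattices.** Let the modes form the lattice $[s]^D$, with $\mathcal N(k)=\{i:|i-k|_1\le L\}$. For $D=1$ these are the systems with interaction length $L$ of refs. [3, 4]. The first coordinates of the points of $S$ leave a gap of $G\ge(s-2K)/(2K+1)$ consecutive values. Start at a point of $S$ bordering the gap and walk into it in steps $\pm Le_1$. This is an escape path as long as $2\ell L\le G$. Thus $\ell$ can be taken of order $d^{1/D}$, and only the couplings $\partial f_k/\partial x_{k\pm Le_1}$ need to be checked.

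**Example 2: FPUT chain.** With $x_0=x_{d+1}=0$ and $r_k=x_k-x_{k-1}$, the law is

$$\ddot x_k=\kappa_{k+1}r_{k+1}-\kappa_kr_k+\beta_{k+1}r_{k+1}^3-\beta_kr_k^3.\tag{5}$$

The coupling across bond $k$ is $\kappa_k+3\beta_kr_k^2$. For bounded non-negative spring constants, the chain is stiff if $\kappa_k\ge\kappa$ and coupled if $\kappa_k+\beta_k\ge\kappa$, with $\ell$ of order $d$.

**Example 3: Lorenz-96 model.** On a ring, let $\dot x_k=(x_{k+1}-x_{k-2})x_{k-1}-x_k+\text{const}$. Steps $k\to k+1$ into a gap of length $G\ge3\ell$ form an escape path with couplings $x_{k-1}$. The model is coupled, with $\ell$ of order $d$.

## 4 Self-excitation

Our central result bounds the probability that a local dictionary is poorly excited.

**Theorem 5 (Self-excitation).** *There is a constant $\ell_0$ such that the following holds for every sparse law with a regular ensemble, every non-empty $S$ with $|S|\le2K$, and every integer $J\ge2$.*

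1. *If the law is $\ell$-stiff with $\ell\ge\ell_0$, then*
$$\mathbb P(\gamma_S<e^{-J})\le C\exp\big(-cJ\min\{\ell,\,J/\log J\}\big).\tag{6}$$
2. *If the law is $\ell_0$-coupled or perturbed, then $\mathbb P(\gamma_S<e^{-J})\le Ce^{-cJ}$.*

The proof is in Appendix B. To see the mechanism, take the FPUT chain and a polynomial $g$ whose right-most variable is $x_b$. The velocity $v_{b+j}$ first appears in the $(2j+1)$-th time derivative of $g$. Its coefficient there is $\partial_bg$ times a product of couplings.

If $g$ is small along the trajectory, so are many of its time derivatives. Unless $\partial_bg$ is small too, each odd derivative pins one more velocity to a short interval, which is very unlikely. Smallness therefore passes from $g$ to its partial derivatives, and eventually to one of its coefficients. This is impossible when $\|g\|=1$.

Each pinned velocity costs a factor $e^{-cJ}$ in probability, and about $J/\log J$ derivatives can be used. This gives the exponent in eq. (6).

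## 5 Learning from one trajectory

The estimator smooths the data and then performs a sparse regression. For each $k$ it searches a family $\mathcal C_k$ of candidate supports. If the geometry is known, $\mathcal C_k=\{\mathcal N(k)\}$. Otherwise $\mathcal C_k$ consists of all sets of at most $K$ modes that contain $k$.

> **Algorithm 1: Regression along a smoothed trajectory.**
>
> **Input:** the data (2). If $M$ is below a constant $M_0$, return $\hat f=0$.
>
> 1. Put $J=\lceil\log M\rceil$. Cut $[0,T]$ into pieces of length $\tau=T/\lceil eTJ^{2C_0}\rceil$, with $C_0$ from Lemma 10.
> 2. For each mode $k$ and each piece, fit a polynomial of degree less than $J$ to the data by least squares. Call the resulting piecewise polynomial $\hat x_k$.
> 3. For each $k$, let $\hat f_k$ minimize $\int_0^T|\hat x_k^{(\nu)}(t)-g(\hat x(t))|^2dt$ over $S\in\mathcal C_k$ and $g\in\mathcal P_S$ with $\|g\|\le B$. Derivatives are taken piecewise.
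>
> **Output:** $\hat f=(\hat f_1,\dots,\hat f_d)$.

For each candidate support, step 3 is a convex quadratic program of constant size, whose entries are integrals of piecewise polynomials. The algorithm uses $O(dM\log^CM)$ arithmetic operations if the geometry is known, and $O((dM+d^K)\log^CM)$ otherwise.

**Theorem 6 (Recovery from one trajectory).** *Consider a sparse law with a regular ensemble, $d\ge16$ and $M\ge3$. For a sufficiently large constant $\ell_0$, Algorithm 1 has the following guarantees.*

1. *If the law is $\ell_0$-stiff and the geometry is known, then for every $k$*
$$\mathbb E\|\hat f_k-f_k\|^2\le C\,\frac{\log^CM}{M}.$$
2. *If the law is $\ell$-stiff with $\ell\ge\max\{\ell_0,\sqrt{\log d}\}$, then with probability at least $1-1/d$, whether or not the geometry is known,*
$$\max_k\|\hat f_k-f_k\|\le\exp\big(C\sqrt{\log d\log\log d}\big)\,\frac{\log^CM}{\sqrt M}.$$
3. *If the law is $\ell_0$-coupled or perturbed, the conclusion of 2 holds with $d^C$ in place of the exponential factor.*

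The proof is in Appendix C. Since the errors are measured on coefficients, the learned law is accurate on any fixed cube of configurations, including regions that the trajectory never approaches. Thresholding recovers the exact set of monomials once the error is below half the smallest non-zero coefficient. For a chain with known geometry, $\hat f$ is local and of degree at most $\lambda$, so it has the efficient block-sparse TT representation of ref. [4].

## 6 The FPUT system

### 6.1 Sample complexity

By Theorem 6, a typical mode is learned at nearly the parametric rate. The worst mode is harder, because a long chain contains rare regions that barely move.

**Theorem 7 (Lower bounds).** *There are absolute constants $c,T_1,d_0>0$ with the following property. Consider the chain (5) with $d\ge d_0$, known $\kappa_k\in[0,2]$, initial state uniform on $[-1,1]^{2d}$, and $T\le T_1$. Let $0<\varepsilon\le1/3$. Suppose an estimator, given the data (2) and even the exact initial state, achieves $\max_k\|\hat f_k-f_k\|\le\varepsilon$ with probability at least $2/3$ for every $\beta\in[1,2]^{d+1}$. Then*

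$$M\ge\sigma^2\varepsilon^{-2}\exp\big(c\sqrt{\log d\log\log d}\big).$$

*If all $\kappa_k=0$, then $M\ge\sigma^2\varepsilon^{-2}d^{c}$.*

The proof is in Appendix D. Combining it with Proposition 3, Example 2 and Theorem 6 gives the following.

**Corollary 8 (Sample complexity of the FPUT chain).** *Fix $\sigma>0$, $\varepsilon\in(0,1/3]$ and $T\in(0,T_1]$, and let the initial state be uniform on $[-1,1]^{2d}$. The least $M$ for which some estimator has error at most $\varepsilon$ in every mode, with probability $2/3$ for every chain in the class, is*

$$\exp\big(\Theta(\sqrt{\log d\log\log d})\big)\quad\text{for }\kappa_k,\beta_k\in[1,2],$$

$$d^{\Theta(1)}\quad\text{for }\kappa_k=0,\ \beta_k\in[1,2].$$

For comparison, $O(\log d)$ noisy force evaluations at independent uniform points suffice in both cases, by standard concentration of the local Gram matrices. Independent sampling therefore understates the cost of the worst mode, and it does not distinguish the two kinds of chain.

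### 6.2 The full block-sparse ansatz

With unrestricted block sizes, the ansatz of ref. [4] contains all of $\mathcal P_{[d]}$. One may ask whether a single trajectory also excludes these non-local competitors.

**Theorem 9 (Identifiability and conditioning of the full ansatz).**

1. *Let $\nu=2$, $\lambda\ge2$ and $f_k\in\mathcal P_{[d]}$. Suppose that for $k\ge2$ the degree-$\lambda$ part of $f_k$ involves no $x_i$ with $i<k-1$ and contains the monomial $x_{k-1}^\lambda$. Then, for all initial states outside a proper algebraic subset, no non-zero $g\in\mathcal P_{[d]}$ vanishes along the trajectory on a time interval of positive length. In particular, $f$ is the only law of degree at most $\lambda$ that fits such a piece of trajectory.*
2. *For every sparse law, $z(0)\in[-R,R]^{\nu d}$ and $T\le T_0$, there is a linear function $g$ with $\|g\|=1$ and $|g|_T\le Ce^{-cd}$, where $c,C$ also depend on $R$.*

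The proof is in Appendix E. Part 1 covers every FPUT chain with non-zero $\beta_k$, for any $\kappa_k$ and any length. A linear function has TT rank at most two, so part 2 shows that low rank and bounded degree alone do not make a short trajectory well conditioned.

## 7 Conclusions

A trajectory need not explore the state space to reveal a sparse polynomial law. In a large system with non-degenerate couplings, the random initial state of distant modes keeps exciting every local dictionary. This gives efficient recovery from noisy positions alone, and it determines the short-window sample complexity of the FPUT chain up to the constant in the exponent.

The results have limits. All modes must be observed, and the constants are large and have not been optimized. The long-range, non-polynomial dipole and Lennard-Jones chains of ref. [4] are not covered, nor is the alternating least squares method used there. Our lower bounds concern a fixed short window, and the best trade-off between duration and sampling rate remains open.

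## References

[1] S. L. Brunton, J. L. Proctor, J. N. Kutz, *Discovering governing equations from data by sparse identification of nonlinear dynamical systems*, PNAS 113, 3932 (2016).

[2] P. Gelß, S. Klus, J. Eisert, C. Schütte, *Multidimensional approximation of nonlinear dynamical systems*, J. Comput. Nonlinear Dynam. 14, 061006 (2019).

[3] A. Goeßmann, M. Götte, I. Roth, R. Sweke, G. Kutyniok, J. Eisert, *Tensor network approaches for learning non-linear dynamical laws*, arXiv:2002.12388.

[4] J. Fuksa, M. Götte, I. Roth, J. Eisert, *A quantum inspired approach to learning dynamical laws from data—block-sparsity and gauge-mediated weight sharing*, arXiv:2208.01591.

[5] H. Schaeffer, G. Tran, R. Ward, *Extracting sparse high-dimensional dynamics from limited data*, arXiv:1707.08528.

[6] H. Schaeffer, G. Tran, R. Ward, L. Zhang, *Extracting structured dynamical systems using sparse optimization with very few samples*, arXiv:1805.04158.

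[7] S. Fattahi, N. Matni, S. Sojoudi, *Learning sparse dynamical systems from a single sample trajectory*, arXiv:1904.09396.

[8] G. Tran, R. Ward, *Exact recovery of chaotic systems from highly corrupted data*, Multiscale Model. Simul. 15, 1108 (2017).

[9] Z. Shumaylov, P. Zaika, P. Scholl, G. Kutyniok, L. Horesh, C.-B. Schönlieb, *When is a system discoverable from data? Discovery requires chaos*, arXiv:2511.08860.

[10] P. Das, M. Dattge, D. J. Prömel, *Convergence of regularized SINDy*, arXiv:2612.32454.

[11] N. Boullé, D. Halikias, S. E. Otto, A. Townsend, *One-shot identification of analytic systems*, arXiv:2611.30470; see also arXiv:2607.15832.

[12] X. Qiu, T. Xu, B. Soltanalizadeh, H. Wu, *Identifiability analysis of linear ordinary differential equation systems with a single trajectory*, arXiv:2103.05660.

[13] C. Casolo, S. Becker, N. Kilbertus, *Identifiability challenges in sparse linear ordinary differential equations*, arXiv:2506.09816.

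[14] J. Norris, *Simplified Malliavin calculus*, Séminaire de Probabilités XX, Springer (1986).

[15] J.-P. Eckmann, C.-A. Pillet, L. Rey-Bellet, *Non-equilibrium statistical mechanics of anharmonic chains coupled to two heat baths at different temperatures*, Commun. Math. Phys. 201, 657 (1999).

[16] L. Ljung, T. Glad, *On global identifiability for arbitrary model parametrizations*, Automatica 30, 265 (1994).

[17] A. Ovchinnikov, G. Pogudin, P. Thompson, *Parameter identifiability and input-output equations*, Appl. Algebra Engrg. Comm. Comput. 34 (2023).

[18] F. Aurzada, I. A. Ibragimov, M. A. Lifshits, J. H. van Zanten, *Small deviations of smooth stationary Gaussian processes*, Theory Probab. Appl. 53 (2009).

[19] C. Marchioro, A. Pellegrinotti, M. Pulvirenti, L. Triolo, *Velocity of a perturbation in infinite lattice systems*, J. Stat. Phys. 19, 499 (1978).

[20] H. J. Brascamp, E. H. Lieb, J. Funct. Anal. 22, 366 (1976).

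[21] I. Kaplansky, *An introduction to differential algebra*, Hermann (1957).

[22] Yu. A. Brudnyi, M. I. Ganzburg, *On an extremal problem for polynomials in $n$ variables*, Math. USSR Izv. 7, 345 (1973).

## Appendix A: Proof of Proposition 3

*Boxes.* Call the box $Q$, put $Q_r=[-R-r,R+r]^{\nu d}$, and let $\Phi_t$ be the flow. On $Q_3$ we have $|F_i|\le C$. Choose $T_0\le1$ so that solutions starting in $Q_2$ move by at most $1$ in each coordinate for $|t|\le T_0$. Then (R1) and (R3) are immediate.

Let $\Gamma_{ij}=\sup_{Q_3}|\partial_jF_i|$. By sparsity, the row and column sums of $\Gamma$ are bounded. Gronwall's inequality gives, entrywise,

$$|\Phi_t(z)-\Phi_t(z')|\le e^{|t|\Gamma}|z-z'|\qquad(z,z'\in Q_2,\ |t|\le T_0).\tag{7}$$

Hence $\Phi_t$ is $C$-Lipschitz in the $\ell^1$ norm. So is $\operatorname{div}F$ on $Q_3$, again by sparsity. By Liouville's formula, the Jacobian $D=\det\nabla\Phi_{-t}$ therefore satisfies $|\log D(z)-\log D(z')|\le C\|z-z'\|_1$ on $Q_2$.

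The density of $z(t)$ is $D\,\mathbf 1_{\Phi_t(Q)}/\operatorname{vol}Q$. Let $n=|I|$, and let $U\subset Q_2$ be the Minkowski sum of $\Phi_t(Q)$ and the unit cube $[0,1]^I$ in the coordinates $u_I$. For $z\in\Phi_t(Q)$ we have $D(z)\le e^{Cn}\int D\mathbf 1_U\,du_I$, where the integral runs over the fibre through $z$. Integrating over $E$, one fibre at a time, gives

$$\mathbb P(z(t)\in E)\le\omega\,e^{Cn}\,\frac{\int_UD}{\operatorname{vol}Q}=\omega\,e^{Cn}\,\frac{\operatorname{vol}\Phi_{-t}(U)}{\operatorname{vol}Q}.$$

By eq. (7), $\Phi_{-t}(U)$ lies in the box $Q$ enlarged by $\eta_i$ on both sides in coordinate $i$, with $\sum_i\eta_i\le Cn$. The last ratio is thus at most $\prod_i(1+\eta_i/h)\le e^{Cn/h}$. This proves (R2).

*Gibbs states.* Energy conservation gives global solutions, and the state is stationary, so (R1) holds. The velocities are independent Gaussians, independent of the positions, which gives (R2).

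For (R3), let $\pi$ be the Gibbs density and $W$ a set of $w$ coordinates. Differentiating once in each of them gives $\partial_W\pi=q\pi$, where $q$ is a polynomial whose degree and norm are bounded in terms of $w$. All such derivatives are integrable by (R1). Therefore $\sup_{z_W}\pi\le\int|\partial_W\pi|\,dz_W$ for almost all values of the other coordinates. The marginal density is at most $\mathbb E|q|$, which is bounded by (R1). $\square$

## Appendix B: Proof of Theorem 5

We use two classical inequalities, due to Markov and Nikolskii. A polynomial $p$ of degree less than $J$ on an interval of length $\tau$ satisfies

$$\|p'\|_\infty\le\frac{2J^2}\tau\|p\|_\infty,\qquad\|p\|_\infty\le J\Big(\frac1\tau\int p^2\Big)^{1/2}.\tag{8}$$

Throughout, $|S|\le2K$ and $J\ge2$, so constant factors can be absorbed into powers $J^C$.

**Lemma 10 (Smoothness).** *There is a constant $C_0\geq1$ such that, with probability at least $1-e^{-J^2}$,*

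$$\sup_{t\le T}|\mathcal L^jg(z(t))|\le J^{C_0(j+1)}\|g\|\quad\text{for all }g\in\mathcal P_S,\ 0\le j\le J.\tag{9}$$

*Call this event $\Omega_S$. On $\Omega_S$, for the same $g$ and $j$,*

$$\sup_{t\le T}|\mathcal L^jg(z(t))|\le J^{C(j+1)}\big(|g|_T+e^{-J}\|g\|\big).\tag{10}$$

*Proof.* For every polynomial $p$ we have $\|\mathcal Lp\|\le B\deg(p)\|p\|$. Hence $\mathcal L^jg$ involves only modes in $\mathcal N^j(S)$, and

$$\deg\mathcal L^jg\le\lambda(j+1),\qquad\|\mathcal L^jg\|\le(B\lambda)^jj!\,\|g\|.\tag{11}$$

Put $Z_i=\sup_t|z_i(t)|\le|z_i(0)|+\int_0^T|F_i(z(t))|dt$. By (R1) and Hölder's inequality, $\|Z_i\|_{L^q}\le Cq^\lambda$, so $\mathbb P(Z_i>eCq^\lambda)\le e^{-q}$. The modes in $\mathcal N^J(S)$ have at most $4K^{J+1}$ coordinates. Taking $q=J^2+\log(4K^{J+1})$, all of them satisfy $Z_i\le J^C$ with probability at least $1-e^{-J^2}$. Together with eq. (11), this gives eq. (9).

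Now cut $[0,T]$ into pieces of length $\tau=T/\lceil eTJ^{2C_0}\rceil$, so that $1/\tau\le J^C$. On one piece, let $p$ be the Taylor polynomial of degree $J-1$ of $\phi(t)=g(x(t))$. By eq. (9),

$$\|(\phi-p)^{(j)}\|_\infty\le J^{C_0(J+1)}\tau^{J-j}\|g\|\le e^{-J}\tau^{-j}\|g\|,\qquad0\le j\le J.\tag{12}$$

The second inequality in eq. (8) gives $\|p\|_\infty\le J(\sqrt{T/\tau}\,|g|_T+e^{-J}\|g\|)$. Applying the first one $j$ times and adding eq. (12) proves eq. (10). $\square$

**Lemma 11 (Triangularity).** *Let $b_0,\dots,b_\ell$ be an escape path from $S$, let $g\in\mathcal P_S$, and put $G_j=\mathcal L^{\nu j+\nu-1}g$. For $0\le j\le\ell$, the polynomial $G_j$ involves only modes in $\mathcal N^j(S)$, and*

$$\frac{\partial G_j}{\partial u_{b_j}}=a_1\cdots a_j\,\partial_{b_0}g.\tag{13}$$

*Proof.* The case $j=0$ is clear. Assume the claim for $j-1$. By eq. (4), $G_{j-1}$ does not involve the mode $b_j$. In $H=\mathcal LG_{j-1}$, this mode therefore enters only through the term $f_{b_{j-1}}\,\partial G_{j-1}/\partial u_{b_{j-1}}$, again by eq. (4). Hence

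$$\frac{\partial H}{\partial x_{b_j}}=a_j\frac{\partial G_{j-1}}{\partial u_{b_{j-1}}}.$$

For $\nu=1$ we have $G_j=H$ and are done. For $\nu=2$, the polynomial $H$ involves only positions in $\mathcal N^j(S)$ and velocities in $\mathcal N^{j-1}(S)$. So $G_j=\mathcal LH$ involves only modes in $\mathcal N^j(S)$, and $\partial G_j/\partial v_{b_j}=\partial H/\partial x_{b_j}$. $\square$

**Lemma 12 (A deterministic Norris lemma).** *Suppose $S$ has an escape path of length $n$ starting at $b$, with $|a_j(x)|\ge\kappa$ everywhere and $1\le n\le(J-1)/2$. Fix $g\in\mathcal P_S$ with $\|g\|\le\lambda!$, and numbers $\epsilon\ge e^{-J}$ and $\Lambda\ge1$. Then*

$$\mathbb P\big(\Omega_S,\ |g|_T\le\epsilon,\ |\partial_bg|_T>\Lambda\epsilon\big)\le e^{2J}\big(J^{Cn}/\Lambda\big)^n.$$

*Proof.* On the event in question, eq. (10) gives $|G_j(z(t))|\le\delta:=J^{Cn}\epsilon$ for all $j\in[n]$ and all $t$. Moreover, $|\partial_bg(x(t))|\le J^C$ for all $t$, while its mean square exceeds $(\Lambda\epsilon)^2\ge e^{-2J}$. So $|\partial_bg(x(t))|\ge\Lambda\epsilon/2$ for a fraction at least $e^{-2J}J^{-C}$ of the times. At these times, $z(t)$ lies in the deterministic set

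$$E=\{z:\ |\partial_bg(x)|\ge\Lambda\epsilon/2,\ \ |G_j(z)|\le\delta\text{ for all }j\in[n]\}.$$

Let $I=\{b_1,\dots,b_n\}$ and fix all coordinates except $u_I$. This fixes $\partial_bg$, because $I\cap S=\emptyset$. Suppose the resulting section of $E$ is non-empty. By Lemma 11 and eq. (4), $G_j$ depends only on $u_{b_1},\dots,u_{b_j}$. It is monotone in $u_{b_j}$, with slope at least $\kappa^j\Lambda\epsilon/2$ in absolute value. Integrating successively over $u_{b_n},\dots,u_{b_1}$ shows that the section has measure at most $\prod_{j=1}^n4\delta/(\kappa^j\Lambda\epsilon)$.

By (R2), $\mathbb P(z(t)\in E)\le(J^{Cn}/\Lambda)^n$ for every $t$. By Fubini's theorem, the expected fraction of time spent in $E$ obeys the same bound. Markov's inequality completes the proof. $\square$

### Proof of part 1

We may assume that $J$ exceeds a large constant. Let $m=|S|$ and $N=\dim\mathcal P_S$. Order $S=\{s_1,\dots,s_m\}$ so that $s_i$ starts a stiff escape path from $S_i=\{s_i,\dots,s_m\}$. Note that $\Omega_S\subset\Omega_{S_i}$. Put

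$$\Lambda=e^{J/(2m(\lambda+1))},\qquad\epsilon_r=2e^{-J}\Lambda^r,\qquad n=\min\{\ell,\lfloor c_0J/\log J\rfloor\}.$$

Choose the constant $c_0$ so small that $n\le(J-1)/2$ and $J^{Cn}\le\Lambda^{1/2}$ in Lemma 12.

*One polynomial.* Fix $g\in\mathcal P_S$ with $\|g\|=1$. Some monomial $\prod_ix_{s_i}^{\alpha_i}$ has a coefficient of modulus at least $1/N$. Let $g_1=g$, and let $g_{i+1}$ be the coefficient of $x_{s_i}^{\alpha_i}$ in $g_i$, viewed as a polynomial in $x_{s_i}$. Then $g_i\in\mathcal P_{S_i}$, $\|g_i\|\le1$, and $g_{m+1}$ is a constant of modulus at least $1/N$. Taylor's formula reads

$$g_{i+1}=\frac1{\alpha_i!}\sum_{q=\alpha_i}^{\lambda}\frac{(-x_{s_i})^{q-\alpha_i}}{(q-\alpha_i)!}\,\partial_{s_i}^qg_i.$$

On $\Omega_S$ we have $|x_{s_i}(t)|\le J^{C_0}$, so for large $J$

$$|g_{i+1}|_T\le\Lambda\max_{0\le q\le\lambda}|\partial_{s_i}^qg_i|_T.\tag{14}$$

For $i\in[m]$ and $0\le q<\lambda$, put $r=(i-1)(\lambda+1)+q$ and consider the event

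$$|\partial_{s_i}^qg_i|_T\le\epsilon_r\quad\text{and}\quad|\partial_{s_i}^{q+1}g_i|_T>\epsilon_{r+1}.$$

Suppose that $\Omega_S$ holds, that $|g|_T\le\epsilon_0$, and that none of these $m\lambda$ events occurs. Induction with eq. (14) gives $|g_{i+1}|_T\le\epsilon_{i(\lambda+1)}$ for all $i$. For $i=m$ this says $1/N\le2e^{-J/2}$, which is false. Applying Lemma 12 to each event, we obtain

$$\mathbb P(\Omega_S,\ |g|_T\le2e^{-J})\le m\lambda\,e^{2J}\Lambda^{-n/2}.$$

*All polynomials.* The unit sphere of $\mathcal P_S$ has a net of mesh $J^{-C_0}e^{-J}$ with at most $e^{CJ}$ points. If $\Omega_S$ holds and $\gamma_S<e^{-J}$, some net point has $|g|_T\le2e^{-J}$. Hence

$$\mathbb P(\gamma_S<e^{-J})\le e^{-J^2}+e^{CJ-cJn}.$$

If $\ell_0$ and $J$ are large enough, then $cn\ge2C$, and eq. (6) follows. $\square$

### Proof of part 2

Let $\phi_1,\dots,\phi_N$ be the monomials of $\mathcal P_S$, and consider the Wronskian

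$$\mathcal W=\det(\mathcal L^{j}\phi_i)_{0\le j<N,\ i\in[N]}.$$

It is a polynomial of bounded degree in boundedly many variables. We first show that $\|\mathcal W\|\ge c$.

*Coupled laws.* Take $\ell_0>N$ and suppose $\mathcal W=0$. Elements of a differential field are linearly dependent over its constants if and only if their Wronskian vanishes [21]. Applied to $(\mathbb R(z),\mathcal L)$, this gives a non-trivial relation

$$\sum_{i\in\mathcal A}h_i\phi_i=0,\qquad h_i\in\mathbb R(z),\quad\mathcal Lh_i=0.$$

Choose one with $|\mathcal A|$ minimal, so that $|\mathcal A|\ge2$. We may assume that one $h_i$ equals $1$, and that no variable divides all the monomials involved. Let $S'\subset S$ be the non-empty set of modes occurring in them.

By minimality, the other $|\mathcal A|-1$ monomials have a non-zero Wronskian. Cramer's rule, applied to $\sum_ih_i\mathcal L^j\phi_i=0$ for $0\le j\le|\mathcal A|-2$, shows that the $h_i$ involve only modes in $\mathcal N^N(S')$.

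Take an escape path of length $n=N+1$ from $S'$ with non-zero couplings. Apply $\mathcal L^{\nu n+\nu-1}$ to the relation and differentiate in $u_{b_n}$. The $h_i$ do not depend on this variable, so Lemma 11 gives $\sum_ih_i\partial_{b_0}\phi_i=0$. Multiplying by $x_{b_0}$ yields $\sum_ih_ie_i\phi_i=0$, where $e_i$ is the exponent of $x_{b_0}$ in $\phi_i$. Some but not all of the $e_i$ vanish. This contradicts minimality, so $\mathcal W\ne0$.

The Wronskian and the escape paths just used depend only on $\mathcal N(k)$ and $f_k$ for $k\in\mathcal N^N(S)$. We may thus set all other $f_k$ to zero and discard the modes outside $\mathcal N^{N+1}(S)$. Up to relabelling, there are then finitely many choices of the geometry, of $S$, and of the paths from its subsets. For each choice, the conditions $\|f_k\|\le B$ and $\|a_j\|\ge\kappa$ define a compact set of coefficients. On this set $\|\mathcal W\|$ is continuous and positive, so $\|\mathcal W\|\ge c$.

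*Perturbed laws.* Regard $\mathcal W$ as a polynomial in $(z,\zeta)$. Give $x$ weight $0$, $v$ weight $1$ and $\zeta$ weight $\nu$. The derivation belonging to $x_k^{(\nu)}=\zeta_kx_k$ raises the weight by exactly one, while the contribution of $f^0$ does not raise it. So the part of $\mathcal W$ of weight $N(N-1)/2$ is the Wronskian $\mathcal W_0$ for $f^0=0$.

Evaluate $\mathcal W_0$ at time $0$ on the solution $x_k=e^{\omega_kt}$, with $\zeta_k=\omega_k^\nu$. The result is the Vandermonde determinant of the numbers $\langle\alpha,\omega\rangle$, where $\alpha$ runs over the exponent vectors. It is non-zero for generic $\omega$. Since $\mathcal W_0$ has integer coefficients, $\|\mathcal W\|\ge\|\mathcal W_0\|\ge1$.

*Conclusion.* Let $J\ge N$, and suppose that $\Omega_S$ holds and $\gamma_S<e^{-J}$. By eqs. (9) and (10), the Wronskian matrix at time $0$ has entries at most $J^C$ and maps some unit vector to a vector of size at most $J^Ce^{-J}$. Hence $|\mathcal W|\le J^Ce^{-J}$ at time $0$.

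By (R1), the $w\le C$ variables of $\mathcal W$ lie in the cube $V=[-CJ,CJ]^w$, except with probability $Ce^{-J}$. By equivalence of norms, $\sup_V|\mathcal W|\ge c$. The Brudnyi-Ganzburg inequality [22] states that a polynomial $q$ of degree at most $D$ satisfies

$$\sup_V|q|\le(4w\operatorname{vol}V/\operatorname{vol}U)^D\sup_U|q|$$

for every $U\subset V$ of positive measure. So the set $\{|\mathcal W|\le J^Ce^{-J}\}\cap V$ has volume at most $Ce^{-cJ}$. The variables have a bounded joint density by (R3), and the claim follows. $\square$

## Appendix C: Proof of Theorem 6

The error never exceeds $2B$, so we may assume that $M$ is larger than a constant. Let $J=\lceil\log M\rceil$.

*Smoothing.* By eq. (8), a polynomial $q$ of degree less than $J$ on one piece satisfies $|q|\ge\|q\|_\infty/2$ on a subinterval of length $\tau/(4J^2)$. This subinterval contains at least $MJ^{-C}$ sampling times $t_i$. Thus

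$$\|q\|_\infty^2\le\frac{J^C}M\sum_{t_i\text{ in the piece}}q(t_i)^2.\tag{15}$$

Assume $\Omega_{\{k\}}$, and let $p$ be the Taylor polynomial of $x_k$ on the piece. At the sampling times, $\hat x_k-p$ is the orthogonal projection of $(x_k-p)+\sigma\xi_k$ onto a fixed space of dimension $J$. By eq. (12), the first summand has Euclidean norm at most $\sqrt Me^{-J}\le1$. By Gaussian concentration, the projection of $\xi_k$ has norm at most $3J$, except with probability $e^{-2J^2}$.

Now eqs. (15), (8) and (12), with a union bound over the $J^C$ pieces, give an event $\mathcal G_k$ of probability at least $1-Ce^{-J^2}$ on which

$$\sup_t|x_k(t)|\le J^{C_0},\qquad\max_{0\le j\le\nu}\ \sup_t|\hat x_k^{(j)}(t)-x_k^{(j)}(t)|\le J^CM^{-1/2}.$$

*Regression.* Assume $\mathcal G_i$ for all modes $i$ occurring in $\mathcal C_k$. For every candidate $g$, the root mean square of $\hat x_k^{(\nu)}-g(\hat x)$ differs from $|f_k-g|_T$ by at most $J^CM^{-1/2}$. Since $f_k$ is a candidate, $|\hat f_k-f_k|_T\le J^CM^{-1/2}$. If $S$ is the selected support, then $\hat f_k-f_k\in\mathcal P_{S\cup\mathcal N(k)}$, and so

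$$\|\hat f_k-f_k\|\le\frac{J^C}{\gamma_{S\cup\mathcal N(k)}\sqrt M}.\tag{16}$$

*Part 1.* Enlarge $\ell_0$ so that $c\ell_0\ge3$ in eq. (6). Summing that tail bound gives $\mathbb E\gamma_{\mathcal N(k)}^{-2}\le C$. At most $K$ events $\mathcal G_i$ are needed, and they fail with probability at most $Ce^{-J^2}\le C/M$. Squaring eq. (16) and taking expectations proves the claim.

*Part 2.* Put $\mathcal E=\sqrt{\log d\log\log d}$ and let $C_1$ be a large constant. If $\log M\le C_1\mathcal E$, the asserted bound exceeds $2B$ once $C$ is large. Otherwise all $d$ events $\mathcal G_i$ hold with probability at least $1-1/(2d)$.

Apply eq. (6) with $J_*=\lceil C_1\mathcal E\rceil$ in place of $J$. We have

$$J_*\ell\ge C_1\log d,\qquad \frac{J_*^2}{\log J_*}\ge\frac{C_1^2\log d}{1+\log(2C_1)}.$$

There are at most $d^{2K}$ non-empty sets of at most $2K$ modes. For large $C_1$, all of them therefore satisfy $\gamma_S\ge e^{-J_*}$ with probability at least $1-1/(2d)$. Now use eq. (16).

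*Part 3.* Repeat the last argument with part 2 of Theorem 5 and $J_*=\lceil C_1\log d\rceil$. $\square$

## Appendix D: Proof of Theorem 7

Take $T_1\le T_0$, with $R=1$. Let $\Gamma$ be as in Appendix A, with the supremum also taken over all admissible spring constants. Decrease $T_1$ so that the row and column sums of $T_1\Gamma$ are at most $1$.

For a given initial state, call a bond $k\in\{2,\dots,d\}$ *$\eta$-cold* if $|r_k(t)|\le\eta$ for all $t\le T$ and all $\beta\in[1,2]^{d+1}$. We show that a very cold bond exists with probability at least $0.9$, and that its spring is hard to learn.

*Cold bonds for arbitrary $\kappa_k$.* Let $n=\lfloor\frac14\sqrt{\log d/\log\log d}\rfloor$. Suppose that all initial positions and velocities within distance $n+1$ of $k$ have modulus at most $1/n!$. Compare the trajectory with the zero solution using eq. (7). Since $\Gamma^j$ only connects modes at distance at most $j$,

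$$|x_{k-1}(t)|,\ |x_k(t)|\le\frac1{n!}\sum_{j\le n}\frac1{j!}+\sum_{j>n}\frac1{j!}\le\frac4{n!}.$$

So the bond is $\eta$-cold with $\eta=8/n!\le\exp(-c\sqrt{\log d\log\log d})$.

For large $d$, the assumed event has probability $(n!)^{-(4n+6)}\ge d^{-1/2}$. The chain contains at least $d^{0.9}$ disjoint windows of the required length, and the corresponding events are independent. One of them occurs with probability at least $0.9$.

*Cold bonds for $\kappa_k=0$.* Let $n$ be the largest integer with $2^{4\cdot3^n}\le\sqrt d$, and put

$$w_i=2^{\,1-3^{\max\{n-|i-k|,\,0\}}}.$$

Then $w_i\le1$ and $w_{i\pm1}^3\le4w_i$ for all $i$, and $w_i=1$ for $|i-k|\ge n$. Suppose $|x_i(0)|,|v_i(0)|\le w_i$ for all $i$. As long as $|x_i|\le2w_i$ for all $i$, the purely cubic force satisfies $|f_i|\le Cw_i$. For small $T_1$ this gives

$$|x_i(t)|\le w_i(1+T_1+CT_1^2)<2w_i.$$

By continuity, the bound persists on $[0,T]$. So the bond is $\eta$-cold with $\eta=8\cdot2^{-3^{n-1}}\le8d^{-1/72}$.

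The assumed event involves $2n-1$ modes and has probability $\prod_iw_i^2\ge2^{-4\cdot3^n}\ge d^{-1/2}$. As before, it occurs in some window with probability at least $0.9$.

*Testing.* Draw the $\beta_i$ independently and uniformly from $\{1,1+3\varepsilon\}$. Condition on an initial state for which one of the above events occurs, and let $k$ be the cold bond of the first such window. Condition also on all $\beta_i$ with $i\ne k$. Two equally likely laws remain. Their $k$-th components differ by at least $3\varepsilon$ in norm, so no output is correct for both.

Along either trajectory, the two vector fields differ by at most $C\varepsilon\eta^3$ in Euclidean norm. Since $\Gamma$ has bounded operator norm, Gronwall's inequality shows that the trajectories differ by at most $C\varepsilon\eta^3$ in that norm. The two Gaussian distributions of the data are therefore at total variation distance at most $C\sqrt M\varepsilon\eta^3/\sigma$.

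If this bound is at most $0.1$, the conditional success probability is at most $0.55$. The overall success probability is then at most $0.65<2/3$. Hence $M\ge c\sigma^2\varepsilon^{-2}\eta^{-6}$, which gives both claims for large $d$. $\square$

## Appendix E: Proof of Theorem 9

*Part 1.* The idea is that a kick at one end of the chain performs a Kronecker substitution. Let $f^{\rm top}$ be the degree-$\lambda$ part of $f$, and let $y$ solve

$$\ddot y=f^{\rm top}(y),\qquad y(0)=0,\quad\dot y(0)=e_1.$$

Let $o_k$ be the order of vanishing of $y_k$ at $t=0$. Define $n_1=1$ and $n_k=\lambda n_{k-1}+2$. We claim that $o_k=n_k$.

Put $\mu_k=\min_{i\ge k}o_i$, so that $\mu_1=o_1=1$. For $i\ge k\ge2$, the function $y_i$ has zero initial data, and $f_i^{\rm top}$ involves only modes with index at least $k-1$. Hence $\mu_k\ge\lambda\mu_{k-1}+2$, and so $\mu_k\ge n_k$. If $o_{k-1}=n_{k-1}$, then $y_{k-1}^\lambda$ is the unique term of lowest order in $f_k^{\rm top}(y)$. Thus $o_k=n_k$, and the claim follows by induction.

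Since $n_k>\lambda n_{k-1}$, the orders $j_\alpha=\sum_k\alpha_kn_k$ of the monomials $y^\alpha$ with $|\alpha|\le\lambda$ are all distinct. To see this, compare two exponent vectors at the largest index where they differ. Ordered by $j_\alpha$, the square matrix

$$\Big(\frac{d^{j_{\alpha'}}}{dt^{j_{\alpha'}}}\,y^\alpha\Big|_{t=0}\Big)_{\alpha',\alpha}$$

is therefore triangular with non-zero diagonal.

Now let $x_s$ solve the true equation with $x_s(0)=0$ and $\dot x_s(0)=s^{(\lambda+1)/2}e_1$. The rescaled solution $y_s(t)=s^{-1}x_s(s^{-(\lambda-1)/2}t)$ has the same initial data as $y$ and satisfies $\ddot y_s=s^{-\lambda}f(sy_s)$. As $s\to\infty$, each of its Taylor coefficients converges to that of $y$. So the matrix above, with $y_s$ in place of $y$, is invertible for large $s$.

Undoing the scaling multiplies rows and columns by non-zero numbers. Hence the polynomial $z\mapsto\det(\mathcal L^{j_{\alpha'}}x^\alpha)(z)$ is not identically zero. For an initial state outside its zero set, the functions $x(t)^\alpha$ are linearly independent. They are analytic, so they remain independent on every interval. Applying this to the difference of two laws that fit the trajectory proves uniqueness.

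*Part 2.* The trajectory stays in $Q_1$, so eq. (11) gives $|x_k^{(j)}(t)|\le C^{j+1}j!$ for all $j$. Cut $[0,T]$ into a constant number $n_0$ of pieces of length at most $1/(eC)$, and put $J=\lceil d/n_0\rceil-1$. Each $x_k$ is uniformly within $Ce^{-J}$ of its piecewise Taylor polynomial $p_k$ of degree less than $J$.

These $d$ functions lie in a space of dimension $n_0J<d$. Hence $\sum_kw_kp_k=0$ for some $w$ with $\sum_k|w_k|=1$. The linear function $g=\sum_kw_kx_k$ then satisfies $|g|_T\le Ce^{-J}\le Ce^{-cd}$. $\square$
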